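\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{bm}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage[colorlinks=true,allcolors=blue!55!black]{hyperref}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\cv}{\bm c}
\newcommand{\vel}{\bm v}
\newcommand{\nv}{\bm n}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tp}{\mathsf T}
\newcommand{\RX}{\mathcal X}
\newcommand{\RZ}{\mathcal Z}
\providecommand{\ket}[1]{\lvert #1\rangle}
\providecommand{\bra}[1]{\langle #1\rvert}

\begin{document}
\title{Sparse-Data Learning with Quantum Signal Processing: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a model learns its representation, its tangent kernel moves, and estimates made at initialization must be carried through training. Wang and Liu achieved this for quantum signal processing (QSP): for sparse data, gradient flow from random phases converges to decoupled scalar equations, and the diagonal kernel becomes a function of the current output. Their proof follows the rotation axis of every layer in time. We give a short proof that needs no equation of motion for the axes. By Liouville's formula, training on $n$ samples for a rescaled time $T$ raises the probability of any set of phases by at most a factor $e^{9nT}$, at every depth. One telescoping identity shows that phases with an atypical kernel are rare enough to absorb this factor. The theorem follows under the original sparsity condition, with the root-mean-square error replaced by the maximum over samples and with an explicit exponential bound on the failure probability.
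\end{abstract}
\maketitle

\section{Introduction}

Gradient flow acts on the outputs of a model through the neural tangent kernel (NTK)~\cite{Jacot2018}. This kernel is accessible at initialization, where the parameters are independent. Training correlates them, so a convergence proof has to explain why the initial estimates survive. In the lazy regime they survive because the kernel hardly changes~\cite{Chizat2019}, and the same mechanism operates for the quantum neural tangent kernel (QNTK) of wide circuits~\cite{Liu2022,Liu2023,Abedi2023}. Other quantum models have kernels that change at leading order and obey nonlinear limiting dynamics~\cite{You2023}.

Quantum signal processing (QSP)~\cite{LowChuang2017,Gilyen2019}, viewed as a single-qubit data re-uploading circuit~\cite{PerezSalinas2020}, is a model of the second kind. Wang and Liu proved that a deep, randomly initialized QSP circuit fits sufficiently sparse samples independently, each according to an integrable scalar equation, while the diagonal QNTK tracks the output~\cite{WangLiu2026}. Theirs is the only proof of this sparse-data theorem that we know of; subsequent work on single-qubit trainability concerns dense data~\cite{Poppel2026}. It derives a Lax equation for the rotation axis of each layer, compares the rotations of adjacent layers, and sums by parts against the total phase motion. This calls for initial bounds on all partial sums over layers, which come from a maximal inequality for one input and from a transfer matrix for two.

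Here we follow the probability density of the phases instead. The strategy has several precedents. The closest is the work of Tsipory \emph{et al.}, who transfer an exponential NTK estimate from initialization to later times by a change of measure~\cite{Tsipory2026}, building on Ref.~\cite{Harel2025}. Their density bound relies on Langevin noise. For noiseless gradient flow, Clerico \emph{et al.} expressed the density through the Laplacian of the loss to obtain generalization bounds~\cite{Clerico2022}. Controlling a whole trajectory by a union bound over discrete times is the device of Bourgain's invariant-measure argument~\cite{Bourgain1994}.

Two observations make this strategy work for QSP. First, unitarity bounds the rate at which the rescaled flow contracts volume by $9n$, regardless of depth. Second, the relative Bloch rotation of two circuits with the same phases gives an explicit martingale decomposition of every kernel entry, diagonal or not. From Ref.~\cite{WangLiu2026} we keep the frame formula for the kernel, the Gr\"onwall comparison, and a harmonic sum over the grid, and we rederive each of them.

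\section{QSP and its training flow}

We use the setting of Ref.~\cite{WangLiu2026}. The $n$ inputs are $x_a=\cos\theta_a$, with
\begin{equation}
\theta_a=\frac{(2a+1)\pi}{4n},\qquad a=0,\ldots,n-1,
\label{eq:grid}
\end{equation}
and the targets $f_a\in[-1,1]$ are deterministic. A circuit of degree $d$ has $M=d+1$ phases $\ph=(\phi_0,\ldots,\phi_d)$. Its unitary and output at $x_a$ are
\begin{equation}
U_a=e^{i\phi_0Z}\prod_{j=1}^{d}\bigl[e^{i\theta_aX}e^{i\phi_jZ}\bigr],\quad g_a=\operatorname{Re}\bra0U_a\ket0,
\label{eq:model}
\end{equation}
where $\bm\sigma=(X,Y,Z)$ are the Pauli matrices and products run from left to right. Put $e_a=g_a-f_a$ and $L=(2n)^{-1}\sum_ae_a^2$. The QNTK is $K_{ab}=\nabla g_a\cdot\nabla g_b$.

The initial phases are drawn from the uniform probability measure $\mu$ on the torus $(\mathbb R/2\pi\mathbb Z)^M$ and evolve by $d\ph/dt=-\nabla L$. We work throughout in the time $\tau=Mt/(3n)$, with primes for $d/d\tau$, so that
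\begin{equation}
\ph'=\vel(\ph),\qquad \vel=-\frac3M\sum_ae_a\nabla g_a .
\label{eq:flow}
\end{equation}
A derivative $\partial_j=\partial/\partial\phi_j$ inserts the unitary $iZ$ into Eq.~\eqref{eq:model}. Hence, on the whole torus and for all $j,k$,
\begin{equation}
|g_a|,\ |\partial_jg_a|,\ |\partial_j\partial_kg_a|\le1,\qquad |e_a|\le2 .
\label{eq:unitarity}
\end{equation}
The dynamical part of our proof uses no other property of the circuit.

\section{Kernel geometry at random phases}

The diagonal QNTK stays random at large depth, but it becomes tied to the output~\cite{WangLiu2026}. We measure the failure of this relation, together with the coupling between inputs, by the kernel defect and its largest absolute row sum,
\begin{equation}
\Delta_{ab}=\frac{3K_{ab}}M-\delta_{ab}(1-g_a^2),\quad \rho=\max_a\sum_b|\Delta_{ab}| .
\label{eq:defect}
\end{equation}
Both are functions on the torus that involve neither the targets nor the training history. In terms of the sparsity parameter
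\begin{equation}
\eta=\frac{n^{3/2}(1+\log n)}{\sqrt M},
\label{eq:eta}
\end{equation}
we show in Sec.~\ref{sec:initial} of the Supplemental Material that, for every $\varepsilon>0$,
\begin{equation}
\mu(\rho>\varepsilon)\le36n^2\exp\Bigl[-n\Bigl(\frac{\varepsilon}{90\eta}\Bigr)^2\Bigr].
\label{eq:static}
\end{equation}
The hypothesis of Wang and Liu is $\eta\to0$. It makes the right side of Eq.~\eqref{eq:static} eventually smaller than $e^{-Cn}$ for every constant $C$, which is what the dynamics requires.

\section{Sparse-data learning from a volume bound}

Write $g_a(\tau)$ and $K_{aa}(\tau)$ for the values at $\ph(\tau)$, and let $\rho_T=\sup_{0\le\tau\le T}\rho(\ph(\tau))$. The outputs are compared with the solutions of
\begin{equation}
\bar g_a'=-(1-\bar g_a^2)(\bar g_a-f_a),\qquad \bar g_a(0)=g_a(0).
\label{eq:scalar}
\end{equation}

\paragraph{Sparse-data theorem.---}
Let $M\to\infty$, allow $n$ and the targets to depend on $M$, and assume $\eta\to0$. Then, for each fixed $T<\infty$,
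\begin{gather}
\sup_{0\le\tau\le T}\max_a|g_a(\tau)-\bar g_a(\tau)|\xrightarrow{\mathrm{Prob.}}0,\label{eq:trajectory}\\
\sup_{0\le\tau\le T}\max_a\Bigl|\frac{3K_{aa}(\tau)}M-\bigl(1-g_a(\tau)^2\bigr)\Bigr|\xrightarrow{\mathrm{Prob.}}0.\label{eq:closure}
\end{gather}
More precisely, for all $n,d\ge1$ the two left sides are at most $2Te^{4T}\rho_T$ and $\rho_T$, respectively, and for every $\varepsilon>0$,
\begin{equation}
\begin{aligned}
\PP(\rho_T>2\varepsilon)\le{}&36n^2\Bigl(1+\frac{48n^2T}{\varepsilon}\Bigr)\\
&\times\exp\Bigl[9nT-n\Bigl(\frac{\varepsilon}{90\eta}\Bigr)^2\Bigr].
\end{aligned}
\label{eq:tail}
\end{equation}

A maximum dominates a root mean square, so this statement contains the theorem of Ref.~\cite{WangLiu2026}, Eqs.~(12) and (13) there, under the same hypotheses.

We outline the argument here; the Supplemental Material contains the complete proof. (i)~The exact output equation differs from Eq.~\eqref{eq:scalar} by $\sum_b\Delta_{ab}e_b$, so it suffices to keep $\rho$ small along the trajectory. (ii)~By Eq.~\eqref{eq:unitarity}, the divergence of $\vel$ is a sum of $M$ terms of size at most $9n/M$. Liouville's formula then gives
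\begin{equation}
\PP(\ph(\tau)\in A)\le e^{9n\tau}\mu(A)
\label{eq:volume}
\end{equation}
for every Borel set $A$ of phases. We take $A=\{\rho>\varepsilon\}$ and test the trajectory at a number of times that does not depend on $M$. (iii)~The conditional mean increment of the relative Bloch rotation of two circuits is explicit, and each term of the kernel defect is a combination of two such means. The increments telescope, leaving a boundary term and a martingale with bounded steps. The Azuma--Hoeffding inequality gives Eq.~\eqref{eq:static}, whose exponent overcomes $9nT$ as $\eta\to0$.

\section{Discussion and outlook}

Training changes the QSP kernel by a relative amount of order one, yet the relation between kernel and output persists. The volume bound explains why. The phases that violate the relation occupy so little of the torus that, in a fixed rescaled time, the flow cannot compress an appreciable probability into them.

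This viewpoint shortens both halves of the original proof. Equation~\eqref{eq:volume} and a time mesh replace the Lax evolution, the bound on the total phase motion, the comparison of adjacent rotations, and the summation by parts. Partial sums over layers then never arise, and no maximal inequality is needed. At initialization, one identity replaces the separate treatments of the self-interaction and the coupling, including the spectral analysis of the two-chain transfer matrix. We do need exponential tails where second moments sufficed before, but bounded martingale steps supply them directly.

The positions of the inputs enter only through the sine bounds of Eq.~\eqref{eq:s-sines}, so the proof also covers separated irregular grids, a direction raised in Ref.~\cite{WangLiu2026}. Suppose that increasing angles in $(0,\pi/2)$ are at least $\kappa\pi/(2n)$ apart and at least $\kappa\pi/(4n)$ from the endpoints, with $0<\kappa\le1$. The lower bounds in Eq.~\eqref{eq:s-sines} are then multiplied by $\kappa$, and the theorem holds with $\eta/\kappa$ in place of $\eta$.

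We have not weakened the sparsity condition. The numerical results of Ref.~\cite{WangLiu2026} suggest that $n/\sqrt d\to0$ may be enough. In our proof, the additional $\sqrt n$ pays for the factor $e^{9nT}$, and the logarithm comes from adding the couplings in absolute value.

\section*{End Matter}

\paragraph*{Frame formula.---}
We derive the expression for the kernel found in Ref.~\cite{WangLiu2026}. Conjugation by $e^{i\phi Z}$ rotates Bloch vectors about the $z$ axis by $-2\phi$, and conjugation by $e^{i\theta X}$ rotates them about the $x$ axis by $-2\theta$. Call these rotation matrices $\RZ_\phi$ and $\RX_\theta$. For real $\theta$ and $0\le j\le d$, define
\begin{equation}
R_0(\theta)=I,\qquad R_{j+1}(\theta)=R_j(\theta)\RZ_{\phi_j}\RX_\theta .
\label{eq:em-frames}
\end{equation}
Then $R_j(\theta_a)$ is the Bloch rotation of the gates to the left of $e^{i\phi_jZ}$ in $U_a$. Therefore $\partial_jU_a=i(\nv_{aj}\cdot\bm\sigma)U_a$, with $\nv_{aj}=R_j(\theta_a)\hat{\bm z}$. Since $U_a\in SU(2)$, we have $U_a=g_aI+i\cv_a\cdot\bm\sigma$ for a real vector with $|\cv_a|^2=1-g_a^2$. Taking half the trace of $\partial_jU_a$ gives $\partial_jg_a=-\cv_a\cdot\nv_{aj}$. With $\Pi=\hat{\bm z}\hat{\bm z}^{\tp}=\diag(0,0,1)$ and $R_jR_j^{\tp}=I$, Eq.~\eqref{eq:defect} becomes
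\begin{equation}
M\Delta_{ab}=\sum_{j=0}^{d}\cv_a^{\tp}R_j(\theta_a)(3\Pi-\delta_{ab}I)R_j(\theta_b)^{\tp}\cv_b .
\label{eq:em-defect}
\end{equation}

\paragraph*{Classical tools.---}
Three textbook results are used without proof.

\emph{Gr\"onwall's inequality}~\cite{Teschl2012}. If $u$ is continuous and $0\le u(\tau)\le B+\Lambda\int_0^\tau u$ on $[0,T]$, with constants $B,\Lambda\ge0$, then $u(\tau)\le Be^{\Lambda\tau}$.

\emph{Liouville's formula}~\cite{Teschl2012}. The time-$\tau$ flow $\Phi_\tau$ of a smooth vector field $\vel$ on the torus is a diffeomorphism, and its Jacobian determinant is
\begin{equation}
\det\nabla\Phi_\tau(\ph)=\exp\int_0^\tau(\Div\vel)(\Phi_u(\ph))\,du .
\label{eq:em-liouville}
\end{equation}

\emph{Azuma--Hoeffding inequality}~\cite{Hoeffding1963,Azuma1967}. If $N$ is a sum of $M$ real martingale differences, each of absolute value at most $c$, then $\PP(|N|>rc\sqrt M)\le2e^{-r^2/2}$ for all $r>0$.

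\clearpage
\onecolumngrid
\setcounter{equation}{0}
\setcounter{section}{0}
\setcounter{secnumdepth}{3}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}

\begin{center}
{\large\bfseries Supplemental Material for ``Sparse-Data Learning with Quantum Signal Processing: A Short Proof''\par}
\end{center}

\section*{Conventions}

The notation is that of the main text and the End Matter. For matrices, $\|\cdot\|$ is the operator norm. Sums over $j$ run from $0$ to $d=M-1$. The symbol $\mu$ measures sets of phases, while $\PP$ and $\EE$ refer to the random choice $\ph(0)\sim\mu$.

\section{Proof, step 1: reduction to the kernel defect}\label{sec:reduction}

Let $F_a(u)=-(1-u^2)(u-f_a)$. By Eqs.~\eqref{eq:flow} and \eqref{eq:defect},
\begin{equation}
g_a'=-\frac3M\sum_bK_{ab}e_b=F_a(g_a)-\sum_b\Delta_{ab}e_b,
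\end{equation}
and the last sum has absolute value at most $2\rho_T$ on $[0,T]$. The solution of $\bar g_a'=F_a(\bar g_a)$ cannot leave $[-1,1]$, because $F_a(\pm1)=0$. On this interval, which also contains $g_a$, we have $|dF_a/du|=|3u^2-1-2uf_a|\le4$. Hence
\[
|g_a(\tau)-\bar g_a(\tau)|\le2T\rho_T+4\int_0^\tau|g_a-\bar g_a|,\qquad 0\le\tau\le T.
\]
Gr\"onwall's inequality and the definition of $\rho_T$ give, for all $a$ and $\tau\le T$,
\begin{equation}
|g_a(\tau)-\bar g_a(\tau)|\le2Te^{4T}\rho_T,\qquad \Bigl|\frac{3K_{aa}(\tau)}M-\bigl(1-g_a(\tau)^2\bigr)\Bigr|\le\rho_T .
\label{eq:s-reduction}
\end{equation}

\section{Proof, step 2: from initialization to the training window}\label{sec:dynamics}

\paragraph{Volume bound.---}
Equation~\eqref{eq:unitarity} gives
\begin{equation}
\Div\vel=-\frac3M\sum_{a}\sum_j\bigl[(\partial_jg_a)^2+e_a\partial_j^2g_a\bigr]\ge-9n .
\end{equation}
For a Borel set $A$ and $\tau\ge0$, a change of variables and Eq.~\eqref{eq:em-liouville} yield
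\begin{equation}
\mu(A)=\int_{\Phi_\tau^{-1}(A)}\det\nabla\Phi_\tau\,d\mu\ge e^{-9n\tau}\mu\bigl(\Phi_\tau^{-1}(A)\bigr)=e^{-9n\tau}\,\PP(\ph(\tau)\in A),
\end{equation}
which is Eq.~\eqref{eq:volume}.

\paragraph{Time mesh.---}
Equation~\eqref{eq:unitarity} also gives $\sum_j|v_j|\le6n$ and $|\partial_jK_{ab}|\le2M$, so that $|\partial_j\Delta_{ab}|\le8$. Thus $|\Delta_{ab}'|\le48n$, and $\rho(\ph(\tau))$ is Lipschitz in $\tau$ with constant $48n^2$. If $\rho_T>2\varepsilon$, then $\rho(\ph(\tau))>\varepsilon$ at one of the integer multiples of $\varepsilon/(48n^2)$ in $[0,T]$. Applying Eq.~\eqref{eq:volume} at each of these times,
\begin{equation}
\PP(\rho_T>2\varepsilon)\le\Bigl(1+\frac{48n^2T}{\varepsilon}\Bigr)e^{9nT}\,\mu(\rho>\varepsilon).
\label{eq:s-window}
\end{equation}
Training plays no further role in the proof.

\section{Proof, step 3: the defect at random phases}\label{sec:initial}

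In this section the phases are independent and uniform. For real $\alpha,\beta$ with $s=|\sin(\alpha-\beta)|>0$, set
\begin{equation}
\Sigma(\alpha,\beta)=\sum_jR_j(\alpha)\,D\,R_j(\beta)^{\tp},\qquad D=\diag(1,1,2).
\end{equation}
We first show that, for every $r>0$,
\begin{equation}
\mu\Bigl(\|\Sigma(\alpha,\beta)\|>\frac{14r\sqrt M}{s}\Bigr)\le18e^{-r^2/2},
\label{eq:s-sigma-tail}
\end{equation}
and then express every $\Delta_{ab}$ through such sums.

\paragraph{Telescoping identity.---}
We split $\Sigma$ into a martingale and a boundary term. Decompositions of this type go back to Gordin~\cite{Gordin1969}, and Ref.~\cite{WangLiu2026} uses one for the diagonal kernel. Ours comes from the relative rotation $Q_j=R_j(\alpha)R_j(\beta)^{\tp}$. With $\gamma=\alpha-\beta$, Eq.~\eqref{eq:em-frames} gives
\begin{equation}
Q_{j+1}-Q_j=R_j(\alpha)\,\RZ_{\phi_j}(\RX_\gamma-I)\RZ_{\phi_j}^{\tp}\,R_j(\beta)^{\tp},\qquad
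\RX_\gamma-I=\begin{pmatrix}0&0&0\\0&-2s^2&\sin2\gamma\\0&-\sin2\gamma&-2s^2\end{pmatrix}.
\end{equation}
This increment has norm $\|\RX_\gamma-I\|=2s$. Averaging the conjugation by $\RZ_{\phi_j}$ removes the entries that connect the $z$ axis to the $xy$ plane, keeps the $zz$ entry, and replaces the planar block $\diag(0,-2s^2)$ by $\diag(-s^2,-s^2)$. That is,
\begin{equation}
\EE\bigl[\RZ_{\phi_j}(\RX_\gamma-I)\RZ_{\phi_j}^{\tp}\bigr]=-s^2D .
\end{equation}
Since $R_j$ depends only on $\phi_0,\ldots,\phi_{j-1}$, the matrices $\xi_j=Q_{j+1}-Q_j+s^2R_j(\alpha)DR_j(\beta)^{\tp}$ satisfy $\EE[\xi_j\mid\phi_0,\ldots,\phi_{j-1}]=0$. They are martingale differences with $\|\xi_j\|\le2s+2s^2\le4s$, and summing over $j$ gives
\begin{equation}
s^2\,\Sigma(\alpha,\beta)=Q_0-Q_M+\sum_j\xi_j .
\label{eq:s-telescope}
\end{equation}

\paragraph{Concentration.---}
Equation~\eqref{eq:s-sigma-tail} is trivial for $r<1$, where its right side exceeds one. For $r\ge1$ and $s\sqrt M<1$, it follows from $\|\Sigma\|\le2M$. Assume therefore that $r\ge1$ and $s\sqrt M\ge1$, so that $\|Q_0-Q_M\|\le2\le2rs\sqrt M$. By the Azuma--Hoeffding inequality, outside a set of measure at most $18e^{-r^2/2}$, all nine entries of $\sum_j\xi_j$ are at most $4rs\sqrt M$ in absolute value, and so $\|\sum_j\xi_j\|\le12rs\sqrt M$. Dividing Eq.~\eqref{eq:s-telescope} by $s^2$ proves Eq.~\eqref{eq:s-sigma-tail}.

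\paragraph{Kernel entries.---}
The half turn $J=\diag(-1,-1,1)$ commutes with $\RZ_\phi$ and satisfies $J\RX_\theta J=\RX_{-\theta}$. Hence $R_j(-\beta)=JR_j(\beta)J$, and
\[
\Sigma(\alpha,-\beta)J=\sum_jR_j(\alpha)\,DJ\,R_j(\beta)^{\tp},\qquad DJ=\diag(-1,-1,2).
\]
The two matrices that occur in Eq.~\eqref{eq:em-defect} are $3\Pi-I=DJ$ and $3\Pi=\frac34(D+DJ)$. Consequently,
\begin{equation}
M\Delta_{aa}=\cv_a^{\tp}\Sigma(\theta_a,-\theta_a)J\cv_a,\qquad
M\Delta_{ab}=\tfrac34\,\cv_a^{\tp}\bigl[\Sigma(\theta_a,\theta_b)+\Sigma(\theta_a,-\theta_b)J\bigr]\cv_b\quad(a\ne b).
\label{eq:s-entries}
\end{equation}

\paragraph{Sum over the grid.---}
All $\theta_a$ lie in $[\pi/(4n),\pi/2-\pi/(4n)]$. The addition formula and $\sin u\ge2u/\pi$ on $[0,\pi/2]$ give
\begin{equation}
\sin2\theta_a\ge\frac1n,\qquad \sin(\theta_a+\theta_b)\ge|\sin(\theta_a-\theta_b)|\ge\frac{|a-b|}n .
\label{eq:s-sines}
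\end{equation}
Apply Eq.~\eqref{eq:s-sigma-tail} to the fewer than $2n^2$ sums in Eq.~\eqref{eq:s-entries}, and use $|\cv_a|\le1$. Outside a set of measure at most $36n^2e^{-r^2/2}$, we obtain for all $a,b$
\begin{equation}
|\Delta_{ab}|\le\frac{21\,rn}{\sqrt M\,\max(1,|a-b|)},\qquad\text{and hence}\qquad
\rho\le\frac{21\,rn}{\sqrt M}\Bigl(1+2\sum_{k=1}^{n-1}\frac1k\Bigr)\le\frac{63\,rn(1+\log n)}{\sqrt M}=\frac{63\,r\eta}{\sqrt n}.
\end{equation}
Choosing $r=\varepsilon\sqrt n/(63\eta)$ and noting that $2\cdot63^2<90^2$ proves Eq.~\eqref{eq:static}.

\section{Proof, step 4: conclusion}\label{sec:conclusion}

Inserting Eq.~\eqref{eq:static} into Eq.~\eqref{eq:s-window} gives Eq.~\eqref{eq:tail}. Since $n^2\le n^4\le e^{4n}$, it follows that
\begin{equation}
\PP(\rho_T>2\varepsilon)\le36\Bigl(1+\frac{48T}{\varepsilon}\Bigr)\exp\Bigl\{-n\Bigl[\Bigl(\frac{\varepsilon}{90\eta}\Bigr)^2-9T-4\Bigr]\Bigr\}.
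\end{equation}
For fixed $T$ and $\varepsilon$, the right side tends to zero as $\eta\to0$, uniformly in $n\ge1$ and in the targets. Thus $\rho_T\to0$ in probability, and Eq.~\eqref{eq:s-reduction} yields Eqs.~\eqref{eq:trajectory} and \eqref{eq:closure}. \hfill$\square$

\end{document}
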